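# Four-Item Rankings Determine Longer Rankings in Large Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiresolution analysis (MRA) of incomplete rankings shows that rankings of at most $k$ items put no linear constraint on the components of a ranking model at scales above $k$. We prove that, in a large catalog, nonnegativity determines what linear algebra leaves free, and that this happens exactly at scale four. Let $p$ be a Plackett-Luce, Thurstone, mixed logit or random coefficient probit model whose item parameters fill out an open set. Then *every* probability distribution on permutations that nearly agrees with $p$ on typical four-item subsets nearly agrees with it on typical subsets of any fixed size. The number four does not depend on the latent dimension or on the number of mixture components. The same conclusion holds for a generic population, and there is an analogue for top choices. In contrast, each of the models listed has a twin with exactly the same marginals on all pairs and triples but different choice probabilities on four items. As a consequence, any consistent fit of a ranking model to four-item rankings is consistent on longer subsets, none of which is ever observed.

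## 1. Introduction

Users of a recommender system or a search engine express preferences over a few items at a time, out of a catalog $[\![n]\!]=\{1,\dots,n\}$ that may be very large. Their variability is described by a *ranking model*, a probability distribution $p$ on the symmetric group $\mathfrak S_n$. The data give access to the marginals of $p$ on small subsets, while decisions often concern larger ones.

Sibony et al. (2015), building on Clémençon et al. (2014), settled the linear part of this problem. Their MRA splits $p$ into linearly independent components indexed by subsets of items. Only the components indexed by subsets of observable sets are identifiable, and their estimator sets the others to zero. Prediction on unobserved subsets is left to additional regularity assumptions, a direction discussed in Sibony et al. (2016).

Existing results on such prediction are mainly of two kinds. The first compares $p$ with other members of a restricted family, such as sparse mixtures (Jagabathula & Shah, 2011; Mao & Wu, 2022), mixed logit models (Fox et al., 2012) or correlated probit models, for which triples suffice (Cherapanamjeri et al., 2026). The second treats the worst case. Chierichetti et al. (2024) show that choices from subsets of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate all choice probabilities of all ranking models. Between the two, one works with the set of predictions compatible with the data (Scheid et al., 2026).

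This paper shows that, for the standard models and typical subsets, this set shrinks to a point as the catalog grows, even though *all* ranking models are admitted as competitors. Subsets of four items are sufficient and subsets of three are not. Section 2 states these results. Section 3 isolates the property responsible for them, called flatness, and shows that it holds generically and for the standard models. Section 4 proves a non-asymptotic extrapolation inequality, and Section 5 constructs the twins at scale three. Section 6 draws the statistical consequences.

Several ideas are borrowed. Flatness is modeled on flat extensions in the moment problem (Curto & Fialkow, 1996) and on the rank conditions of spectral learning (Hsu et al., 2012). Forcing long patterns from short ones through a vanishing mean square is the method of quasirandomness. Král' & Pikhurko (2013) force the uniform permuton by four-point patterns. Hàn et al. (2021) force constant word limits by three-letter subwords, and piecewise polynomial ones by finitely many subwords. Their word limits are the special case of our population models with one type of user and finitely many types of items. Here, in contrast, one fixed length works for a generic limit object.

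**Notations.** For $A\subset[\![n]\!]$, $M_Ap$ is the law of the ranking induced on $A$ by $p$, and $p(a\mid A)$ is the probability that $a$ comes first in it. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean or $L^2$ structure of the space at hand. $W_1$ is the Wasserstein distance.

## 2. Problem Statement

**Performance measures.** For ranking models $p,q$ and $m\le n$, set

$$d_m(p,q)^2=\binom nm^{-1}\sum_{|A|=m}\|M_Ap-M_Aq\|^2,$$

$$d^{\rm ch}_m(p,q)^2=\binom nm^{-1}\sum_{|A|=m}\sum_{a\in A}\big(p(a\mid A)-q(a\mid A)\big)^2 .$$

The first quantity is the loss of Sibony et al. (2015) for the uniform design on $m$-subsets. The second is its analogue for choices. For fixed $m$, $d_m$ tends to zero if and only if the average total variation distance between the marginals does.

**Definition 1 (Random coefficient model).** A random coefficient model consists of:

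- an integer $\ell\ge0$, a compact set $\mathcal X\subset\mathbb R^\ell\times\mathbb R$, and a probability $\rho$ on $\mathcal X$ whose support has nonempty interior in $\mathbb R^{\ell+1}$;
- a probability $\mu$ on $\mathbb R^\ell$ with $\int e^{c|\beta|}d\mu(\beta)<\infty$ for some $c>0$;
- a distribution function $H$, standard Gumbel or standard Gaussian.

A *catalog* is a list of points $x_a=(z_a,v_a)\in\mathcal X$, $a\in[\![n]\!]$. Its ranking model $p$ orders the items by decreasing utility $v_a+\beta\cdot z_a+\xi_a$, where $\beta\sim\mu$ and $\xi_1,\dots,\xi_n\sim H$ are independent. We write

$$\varepsilon_n=\frac1n+W_1\Big(\frac1n\sum_a\delta_{x_a},\rho\Big).$$

If the $x_a$ are drawn independently from $\rho$, then $\varepsilon_n\to0$ almost surely. They need not be known to the statistician.

**Example 1.** The case $\ell=0$ gives the Plackett-Luce and Thurstone models. Taking $\mu$ supported on the origin and the basis vectors gives mixtures of $\ell+1$ such models. General $\mu$ gives mixed logit (McFadden & Train, 2000) and random coefficient probit.

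**Identifiability.** The two main results locate the scale at which extrapolation becomes possible.

**Theorem 1 (Four items suffice).** *Fix a random coefficient model and $m\ge5$. There is a nondecreasing function $\Psi_m$, with $\Psi_m(s)\to0$ as $s\to0$, such that for every $n\ge m$, every catalog and every probability distribution $q$ on $\mathfrak S_n$,*

$$d_m(p,q)\le\Psi_m\big(d_4(p,q)+\varepsilon_n\big),$$

$$d^{\rm ch}_m(p,q)\le\Psi_m\big(d^{\rm ch}_3(p,q)+d^{\rm ch}_4(p,q)+\varepsilon_n\big).$$

*For the Plackett-Luce model, if $\rho$ dominates a positive multiple of Lebesgue measure on some interval, one can take $\Psi_m(s)=C_ms^{\gamma_m}$ with $\gamma_m>0$.*

**Theorem 2 (Three items do not).** *For every random coefficient model there are $\gamma_0,\varepsilon_0>0$ with the following property. For every catalog with $n\ge4$ and $\varepsilon_n\le\varepsilon_0$, some probability distribution $q$ on $\mathfrak S_n$ satisfies*

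$$M_Aq=M_Ap\ \text{ for all }|A|\le3,\qquad\sqrt6\,d_4(p,q)\ge d_4^{\rm ch}(p,q)\ge\gamma_0 .$$

Theorem 1 can be read in two ways. If $p$ is the truth, any ranking model that fits its four-item marginals extrapolates correctly. If $q$ is the truth and is arbitrary, then agreement with $p$ at scale four certifies $p$ at every fixed scale.

**Remark 1.** The MRA shows that three features of Theorem 1 are needed.

- *Nonnegativity of $q$.* A signed function can have arbitrary components at scale five and the same four-item marginals as $p$.
- *An error term depending on $n$.* For fixed $n$, $p$ has full support, so it remains a probability when a small component of scale five is added.
- *A hypothesis on $p$.* For any $k$, the MRA gives two distinct distributions on $\mathfrak S_{k+1}$ with the same proper marginals. Replace each item by a block of $n/(k+1)$ items, ranked consecutively in uniform order. The resulting models agree on all $k$-subsets, while $d_{k+1}$ stays bounded away from zero.

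## 3. Population Models

We first introduce objects that describe finite ranking models and their large-catalog limits in a common way.

**Definition 2 (Population model).** Let $(\mathcal X,\rho)$ be a probability space of item types. A population model $F$ consists of a probability space $(\Omega,\mu)$ of users and a jointly measurable family $F_x(\omega,\cdot)$ of distribution functions on $[0,1]$ such that

$$\int F_x(\omega,t)\,d\rho(x)=t\qquad\text{for all }\omega\in\Omega,\ t\in[0,1].\tag{1}$$

Given $\omega\sim\mu$, items of types $x_1,\dots,x_m$ receive independent scores $U_j\sim F_{x_j}(\omega,\cdot)$, and higher scores are preferred. Condition (1) says that a score is a quantile within the user's own ranking. The marginals are the kernels

$$T^F_m(x_1,\dots,x_m)=\mathbb P[U_1<\dots<U_m],$$

$$T^{F,\rm ch}_m(x_1,\dots,x_m)=\mathbb P[U_j<U_m\text{ for all }j<m].$$

Let $\mathcal U$ be the set of measurable functions $g:\mathcal X\to[-1,1]$. For bounded $g,h$, define two elements of $L^2(\mu\otimes dt)$ by

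$$F[g](\omega,t)=\int g(x)F_x(\omega,t)\,d\rho(x),\qquad I^F[g,h](\omega,t)=\int_0^tF[g]\,dF[h].$$

By (1), $F[1]=t$, and $F[g]$ is $\|g\|_\infty$-Lipschitz in $t$ and vanishes at $t=0$. Integration by parts gives

$$F[g]F[h]=I^F[g,h]+I^F[h,g].\tag{2}$$

Writing $\mathbb E$ for the integral over users, Fubini's theorem gives

$$\langle T^F_m,g_1\otimes\dots\otimes g_m\rangle=\mathbb E\int_{t_1<\dots<t_m}dF[g_1](t_1)\cdots dF[g_m](t_m),\tag{3}$$

$$\langle T^{F,\rm ch}_m,g_1\otimes\dots\otimes g_m\rangle=\mathbb E\int_0^1F[g_1]\cdots F[g_{m-1}]\,dF[g_m].\tag{4}$$

**Definition 3 (Flatness).** For $L\ge1$ and $s\ge0$, set

$$\kappa(L)=\sup_{g,h\in\mathcal U}\ \min_{\|f\|_\infty\le L}\big\|I^F[g,h]-F[f]\big\|,\qquad w(s)=\inf_{L\ge1}\{\kappa(L)+Ls\}.$$

The model $F$ is *flat* if $\kappa(L)\to0$ as $L\to\infty$, in which case $w(s)\to0$ as $s\to0$. It is *complete* if the functions $F[f]$, for bounded $f$, are dense in $L^2(\mu\otimes dt)$.

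The minimum is attained by weak compactness. Flatness says that an ordered pair of items lying below a threshold can be imitated by a signed combination of single items lying below it.

**Proposition 1.** *Complete models are flat. If $\rho$ is atomless and $L^2(\mu)$ is separable, the population models form a closed subset of $L^2(\rho\otimes\mu\otimes dt)$, in which the complete ones are a dense $G_\delta$.*

*Proof.* The operator $g\mapsto F[g]$ is Hilbert-Schmidt, so the image of $\mathcal U$ is totally bounded. For $g,h,g',h'\in\mathcal U$, identity (2) gives

$$\|I^F[g,h]-I^F[g',h']\|\le\|F[g-g']\|+2\|F[h-h']\|.$$

Hence the functions $I^F[g,h]$ also form a totally bounded set. If $F$ is complete, approximating the points of a finite net shows that $\kappa(L)\to0$.

Monotonicity in $t$ and condition (1) pass to $L^2$ limits, after choosing right-continuous versions. This proves closedness. Choose a sequence $(e_j)$ with dense span, made of functions $a(\omega)\sin(\pi kt)/(\pi k)$ with $|a|\le1$. For each $i,j$, the condition that $\|e_j-F[f]\|<1/i$ for some bounded $f$ is open in $F$. Together these conditions are equivalent to completeness.

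For density, fix $F$ and $\eta\in(0,1)$. Take $\mathcal X_0\subset\mathcal X$ of measure $\eta^2$, and partition it into sets $\mathcal X_j^\pm$ with $\rho(\mathcal X_j^+)=\rho(\mathcal X_j^-)>0$. Put

$$F'_x=t\pm e_j\ \text{ on }\mathcal X_j^\pm,\qquad F'_x=(1-\eta)F_x+\frac{\eta t+F[\mathbb 1_{\mathcal X_0}]}{1+\eta}\ \text{ off }\mathcal X_0 .$$

These are distribution functions, they satisfy (1), and $\|F'-F\|\le2\eta$. Since $F'[\mathbb 1_{\mathcal X_j^+}-\mathbb 1_{\mathcal X_j^-}]$ is a nonzero multiple of $e_j$, the model $F'$ is complete. □

A random coefficient model defines a population model with $\omega=\beta$. For $x=(z,v)$, let

$$\Phi_\beta(u)=\int H(u-v-\beta\cdot z)\,d\rho(z,v),\qquad F_x(\beta,t)=H\big(\Phi_\beta^{-1}(t)-v-\beta\cdot z\big).\tag{5}$$

The map $\Phi_\beta:\mathbb R\to(0,1)$ is an increasing diffeomorphism. It turns utilities into scores without changing their order.

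**Proposition 2.** *The model (5) is complete. In the Plackett-Luce case of Theorem 1, moreover, $w(s)\le Cs^\gamma$ on $[0,2]$ for some $C,\gamma>0$.*

*Proof.* The first part is a Cramér-Wold argument, of the kind used to identify random coefficient distributions. Let $\psi$ be orthogonal to every $F[f]$. The continuous function $x\mapsto\langle\psi,F_x\rangle$ then vanishes on the support of $\rho$, hence on an open box $Z\times V$.

Let $\lambda$ be the image of the signed measure $\psi\,d\mu\,dt$ under the injective map $(\beta,t)\mapsto(\beta,\Phi_\beta^{-1}(t))$. For $z\in Z$, let $\lambda_z$ be the image of $\lambda$ under $(\beta,u)\mapsto u-\beta\cdot z$. Then

$$\int H(y-v)\,d\lambda_z(y)=0\qquad\text{for }v\in V.$$

Both choices of $H$ extend to bounded holomorphic functions on the strip $|\operatorname{Im}u|<1$. The identity therefore holds for all real $v$. Differentiate it in $v$ and take Fourier transforms. The characteristic functions $\Gamma(1-is)$ and $e^{-s^2/2}$ have no zeros, so $\lambda_z=0$.

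Thus $\hat\lambda(-sz,s)=0$ for all $s\in\mathbb R$ and $z\in Z$. By Cauchy-Schwarz, $\int e^{c|\beta|/2}d|\lambda|<\infty$, so $\hat\lambda(\cdot,s)$ is real analytic. For $s\ne0$ it vanishes on an open set, hence everywhere. By continuity $\hat\lambda=0$, so $\psi=0$.

In the Plackett-Luce case, index items by their weight $\theta=e^v$. Then $F_\theta=y^\theta$ for an increasing function $y$ of $t$ with values in $[0,1]$, and

$$I^F[g,h]=\iint g(\theta)h(\theta')\frac{\theta'}{\theta+\theta'}\,y^{\theta+\theta'}\,d\rho(\theta)\,d\rho(\theta').$$

For $\|\psi\|\le1$, the function $\Lambda(\theta)=\int\psi\,y^\theta dt$ is holomorphic and bounded by $1$ on $\operatorname{Re}\theta>0$. Put $r=\int|\Lambda|\,d\rho$. Let $J$ be a compact interval on which $\rho$ dominates a multiple of Lebesgue measure. By Cauchy's estimate $\Lambda$ is Lipschitz on $J$, uniformly in $\psi$, so $\sup_J|\Lambda|\le C\sqrt r$.

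We use the two-constants theorem (Ransford, 1995, §4.3) in the following form. For each compact subset $K$ of the half-plane there is $\gamma\in(0,1/2]$, depending only on $J$ and $K$, such that $\sup_K|\Lambda|\le(\sup_J|\Lambda|)^{2\gamma}$. Taking $K$ to contain all sums of two weights gives $\langle\psi,I^F[g,h]\rangle\le Cr^\gamma$ for $g,h\in\mathcal U$. The dual formula for the distance to a convex set now gives

$$\min_{\|f\|_\infty\le L}\|I^F[g,h]-F[f]\|=\sup_{\|\psi\|\le1}\big\{\langle\psi,I^F[g,h]\rangle-Lr\big\}\le C'L^{-\gamma/(1-\gamma)}.$$

It remains to take $L=\max(1,s^{\gamma-1})$ in the definition of $w$. □

## 4. Extrapolation from Scale Four

Let $F$ and $G$ be population models on the same $(\mathcal X,\rho)$, with possibly different spaces of users. Define

$$\Delta_m=\sup_{g_1,\dots,g_m\in\mathcal U}\big|\langle T_m^F-T_m^G,\ g_1\otimes\dots\otimes g_m\rangle\big|,$$

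and define $\Delta_m^{\rm ch}$ in the same way from the choice kernels. By (3) and (4), $\Delta_m\le2/m!$ and $\Delta^{\rm ch}_m\le2/m$. Throughout this section, $\kappa$ and $w$ are those of $F$. Nothing is assumed about $G$.

**Theorem 3 (Extrapolation inequality).** *With $\delta=8\Delta_4$, one has for all $m\ge5$*

$$\Delta_m\le7\,w(\sqrt\delta)^{1/4}+4\,w\big(\sqrt\delta+\Delta_{m-1}\big).\tag{6}$$

*The same inequality holds for the sequence $(\Delta_m^{\rm ch})$, with $\delta=\max(\Delta_3^{\rm ch},\Delta_4^{\rm ch})$. In particular, if $F$ is flat and $T_4^G=T_4^F$, then $T_m^G=T_m^F$ almost everywhere for every $m$.*

By Proposition 1, the last statement applies to a generic population model.

The idea of the proof is to show that a relation $I^F[g,h]\approx F[f]$ must also hold in $G$, with the same $f$. Two items can then be replaced by one in both models, which shortens any ranking. The mean square of the residual involves five items. The first two steps of the proof control it using only four.

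In both cases of the theorem, $\delta\le1$. For bounded $g_1,\dots,g_4$, each of the quantities

$$\mathbb E\int F[g_1]F[g_2]\,dt,\qquad\mathbb E\int F[g_1]F[g_2]F[g_3]\,dF[g_4]\tag{7}$$

changes by at most $\delta\prod_j\|g_j\|_\infty$ when $F$ is replaced by $G$, the product being over the functions that occur. In the choice case this follows from (4), since $dt=dF[1]$. In the ranking case, the two quantities are sums of eight and six terms of the form (3) with $m=4$; for the first, one adds a fourth item with test function $1$.

In the ranking case the same bound also holds for

$$\mathbb E\int I^F[g_1,g_2]\,F[g_3]\,dF[g_4],\tag{8}$$

which is a sum of three such terms.

**Lemma 1 (Transfer of approximations).** *Let $\varphi$ be a sum of at most two functions $I^F[g,h]$ with $g,h\in\mathcal U$. Let $\psi$ belong to the $L^2$ space of $G$, and let $e\ge0$. Suppose that*

1. *$|\langle\varphi,F[f]\rangle-\langle\psi,G[f]\rangle|\le\delta\|f\|_\infty$ for all bounded $f$;*
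2. *$\|\psi\|^2\le\|\varphi\|^2+e^2$.*

*Then for each $L\ge1$ there is $f$ with $\|f\|_\infty\le2L$ and*

$$\|\varphi-F[f]\|+\|\psi-G[f]\|\le4\kappa(L)+3L\sqrt\delta+e.$$

*Proof.* Choose $f$ with $\|f\|_\infty\le2L$ and $\|\varphi-F[f]\|\le2\kappa(L)$. Expand the squares and use the two hypotheses together with the first quantity in (7). This gives

$$\|\psi-G[f]\|^2\le\|\varphi-F[f]\|^2+e^2+4L\delta+4L^2\delta\le4\kappa(L)^2+e^2+8L^2\delta .$$

Taking square roots concludes the proof. □

*Proof of Theorem 3.* Write $w_0=w(\sqrt\delta)$. Since $\kappa\le1/2$, we have $w_0\le3/2$.

**Step 1: the norm of $tG[g]$.** Apply Lemma 1 with $\varphi=\psi=t^2$ and $e=0$. This is legitimate because $t^2=2I^F[1,1]$, and hypothesis 1 follows from (7) with $g_1=g_2=g_4=1$. We obtain one function $f$ that approximates $t^2$ in both models.

For $g\in\mathcal U$, replace $t^2$ by $F[f]$ in $\|tF[g]\|^2=\mathbb E\int t^2F[g]^2dt$, and do the same for $G$. Since $|F[g]|,|G[g]|\le1$, the two replacements cost at most $4\kappa(L)+3L\sqrt\delta$ in total. By (7), the resulting integrals differ by at most $2L\delta$. Optimizing over $L$ gives

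$$\big|\,\|tF[g]\|^2-\|tG[g]\|^2\big|\le5w_0 .\tag{9}$$

**Step 2: the five-item norms.** Fix $g_1,g_2\in\mathcal U$. Put

$$Y^F=I^F[g_1,g_2]\ \text{ in the ranking case},\qquad Y^F=F[g_1]F[g_2]\ \text{ in the choice case},$$

and define $Y^G$ likewise. These functions are bounded by $1$. For $g,h\in\mathcal U$, let

$$S^F(g,h)=\mathbb E\int Y^F\,(1-t)F[g]\,dF[h].$$

By (2), (7) and (9), Lemma 1 applies to $\varphi=tF[g]$ and $\psi=tG[g]$ with $e=\sqrt{5w_0}$. Let $f$ be the function it provides. Then $\|g-f\|_\infty\le3L$, and $F[g-f]$ and $G[g-f]$ approximate $(1-t)F[g]$ and $(1-t)G[g]$ with total error at most $4\kappa(L)+3L\sqrt\delta+\sqrt{5w_0}$.

Substitute these approximations in $S^F$ and $S^G$. Since $F[h]$ and $G[h]$ are $1$-Lipschitz, this costs at most the same total error. The resulting integrals have the form (8) in the ranking case and (7) in the choice case, so they differ by at most $3L\delta$. Optimizing over $L$ gives

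$$|S^F(g,h)-S^G(g,h)|\le6w_0+\sqrt{5w_0}.$$

Now $\int_0^1Y^2dt=2\int_0^1(1-t)Y\,dY$ for every Lipschitz $Y$ with $Y(0)=0$. Hence $\|Y^F\|^2$ equals $2S^F(g_1,g_2)$ in the ranking case, and $2S^F(g_1,g_2)+2S^F(g_2,g_1)$ in the choice case. The same holds for $G$. Therefore

$$\big|\,\|Y^F\|^2-\|Y^G\|^2\big|\le4\big(6w_0+\sqrt{5w_0}\big)\le49\sqrt{w_0}.\tag{10}$$

**Step 3: shortening.** Apply Lemma 1 to $\varphi=Y^F$ and $\psi=Y^G$. Hypothesis 1 follows from (8) or (7) with $g_4=1$, and hypothesis 2 from (10). For each $L\ge1$ we obtain $f$ with $\|f\|_\infty\le2L$ and

$$\|Y^F-F[f]\|+\|Y^G-G[f]\|\le4\kappa(L)+3L\sqrt\delta+7w_0^{1/4}.\tag{11}$$

Let $g_3,\dots,g_m\in\mathcal U$. In the ranking case, (3) reads

$$\langle T^F_m,g_1\otimes\dots\otimes g_m\rangle=\mathbb E\int_{t_3<\dots<t_m}Y^F(t_3)\,dF[g_3](t_3)\cdots dF[g_m](t_m).$$

Replacing $Y^F$ by $F[f]$ changes this by at most $\|Y^F-F[f]\|$, and turns it into $\langle T^F_{m-1},f\otimes g_3\otimes\dots\otimes g_m\rangle$. The same holds for $G$. By (11),

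$$\Delta_m\le4\kappa(L)+3L\sqrt\delta+7w_0^{1/4}+2L\Delta_{m-1},$$

and (6) follows by optimizing over $L$. In the choice case, the same replacement in (4) gives the same inequality.

Finally, if $F$ is flat then $w(0)=0$. So $\Delta_4=0$ implies $\Delta_m=0$ for all $m\ge4$ by induction, and for $m<4$ by marginalization. □

The next lemma passes from product test functions to the $L^2$ distance.

**Lemma 2.** *For $m\ge2$, one has $\|T^F_m-T^G_m\|^2\le(2^{m+1}+m^2)\,\Delta_m^{1/(m+1)}$. The same holds for the choice kernels.*

*Proof.* Let $D=T_m^F-T_m^G$, so that $|D|\le1$. Partition $[0,1]$ into $R$ intervals of equal length. For a fixed user $\omega$, let $u_r(x)$ be the probability that the score of $x$ falls in the $r$-th interval. Then $u_r\in\mathcal U$, and $\int u_r\,d\rho=1/R$ by (1).

The kernel $T_m^F$ conditional on $\omega$ equals $\sum_{r_1<\dots<r_m}u_{r_1}\otimes\dots\otimes u_{r_m}$ plus a nonnegative remainder. The remainder is at most the probability that two scores share an interval, and the integral of that probability is at most $m^2/(2R)$. Averaging over $\omega$ gives

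$$|\langle D,T_m^F\rangle|\le R^m\Delta_m+\frac{m^2}{2R}.$$

The same bound holds for $G$, so $\|D\|^2\le2R^m\Delta_m+m^2/R$. Take $R=\lceil\Delta_m^{-1/(m+1)}\rceil$, or let $R\to\infty$ if $\Delta_m=0$. For choices, sum instead over the indices with $r_j<r_m$ for all $j<m$. □

*Proof of Theorem 1.* Constants $C$ below depend only on the model and on $m$.

Equip $[\![n]\!]\times\mathcal X$ with a coupling of a uniform item $a$ and a type $x\sim\rho$ such that $\mathbb E|x_a-x|\le\varepsilon_n$. We regard the model $F$ of (5) as a population model on this space by ignoring $a$. This does not increase $\kappa$, because a test function can be replaced by its conditional expectation given $x$.

Every probability distribution $q$ on $\mathfrak S_n$ also defines a population model on this space. A user is a permutation $\sigma\sim q$, where $\sigma(a)$ is the rank of $a$. The score of $(a,x)$ is uniform on

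$$\Big[\frac{n-\sigma(a)}n,\ \frac{n-\sigma(a)+1}n\Big].$$

Condition (1) holds because these intervals tile $[0,1]$. Denote the kernels of this model by $T_k^q$. When $a_1,\dots,a_k$ are distinct, $T_k^q$ is the probability under $q$ that $a_k\succ\dots\succ a_1$.

For $k\le m$, $k$ uniform items are distinct with probability at least $\max(k!/k^k,\,1-k^2/n)$. Hence

$$C^{-1}d_k(p,q)\le\|T_k^p-T_k^q\|\le d_k(p,q)+k/\sqrt n.\tag{12}$$

Shifting the noise by $s$ changes its law by at most $|s|\int|H''|$ in total variation, and $\int|\beta|\,d\mu<\infty$. So $T_k^F$ is Lipschitz on $\mathcal X^k$. On distinct items, $T_k^p=T_k^F(x_{a_1},\dots,x_{a_k})$. Since all kernels take values in $[0,1]$,

$$\|T_k^p-T_k^F\|^2\le\|T_k^p-T_k^F\|_{L^1}\le C\varepsilon_n.\tag{13}$$

Let $G$ be the population model of $q$. By (12) and (13),

$$\Delta_4\le C\big(d_4(p,q)+\sqrt{\varepsilon_n}\big).$$

By Propositions 1 and 2, $F$ is flat. Applying (6) $m-4$ times therefore bounds $\Delta_m$ by a nondecreasing function of $\Delta_4$. This function depends only on $w$ and $m$, and it tends to zero at zero. Finally, (12), (13) and Lemma 2 give

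$$d_m(p,q)\le C\big(\Delta_m^{1/(2m+2)}+\sqrt{\varepsilon_n}\big).$$

Composing these bounds proves the first inequality. Estimates (12) and (13) hold for the choice kernels for the same reasons, so the choice case of Theorem 3 proves the second. In the Plackett-Luce case, Proposition 2 bounds every function in the composition by a power. □

## 5. Non-Identifiability at Scale Three

The twin is obtained by splitting users into two equal groups whose score distributions are perturbed in opposite directions. The size of the perturbation is chosen item by item so that its effect on triples cancels.

*Proof of Theorem 2.* Let $F$ be the model (5). Choose a compact set $\Omega_0$ with $\mu(\Omega_0)>0$, and a smooth function $\chi$ supported in $[1/4,3/4]$ with $\int\chi^2dt=1$. Let $\zeta$ be a fair sign independent of $\beta$, and define

$$b_x(\beta)=\int\chi^2\,dF_x(\beta,\cdot),\qquad G_x\big((\beta,\zeta),t\big)=F_x(\beta,t)+\eta\,\zeta\,\mathbb 1_{\Omega_0}(\beta)\,b_x(\beta)\,\chi(t).$$

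The density of $F_x(\beta,\cdot)$ is bounded below by a positive constant on $\mathcal X\times\Omega_0\times[1/4,3/4]$, and $0\le b_x\le\|\chi\|_\infty^2$. So for a small fixed $\eta>0$, every $G_x$ is a continuous distribution function. Let $q$ rank the catalog by conditionally independent scores with distributions $G_{x_a}$. Condition (1) is not needed for this. We keep the notation $T^G$ for the corresponding kernels.

**Pairs and triples.** Fix $\beta\in\Omega_0$ and any three types, abbreviated $1,2,3$. Averaging over $\zeta$ removes all terms that are odd in $\eta$. For pairs,

$$\mathbb E_\zeta\int G_1\,dG_2-\int F_1\,dF_2=\eta^2b_1b_2\int\chi\,d\chi=0.$$

Integration by parts gives $\int F_j\chi\,d\chi=-b_j/2$. Hence

$$\begin{aligned}\mathbb E_\zeta\int G_1G_3\,dG_2-\int F_1F_3\,dF_2&=\eta^2\Big(b_1b_3\int\chi^2dF_2+b_1b_2\int F_3\chi\,d\chi+b_2b_3\int F_1\chi\,d\chi\Big)\\&=\eta^2b_1b_2b_3\Big(1-\frac12-\frac12\Big)=0.\end{aligned}$$

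The conditional probability of $U_1<U_2<U_3$ is $\int G_1(1-G_3)\,dG_2$. It follows that $M_Aq=M_Ap$ whenever $|A|\le3$, for every catalog.

**Four items.** Consider the probability that an item of type $x$ is chosen against three items whose types are drawn from $\rho$. Since $\int b_x\,d\rho=1$, its value for $\beta\in\Omega_0$ is

$$\mathbb E_\zeta\int(t+\eta\zeta\chi)^3\,d(F_x+\eta\zeta b_x\chi)=\int t^3dF_x+3\eta^2\Big(\int t\chi^2dF_x+b_x\int t^2\chi\,d\chi\Big).$$

The term in $\eta^4$ vanishes because $\int\chi^3d\chi=0$. Put $\bar t=\int t\chi^2dt$, so that $\int t^2\chi\,d\chi=-\bar t$. The bracket then equals $\int(t-\bar t)\chi^2dF_x$. Integrating by parts and averaging over $\beta$ gives

$$\int\big(T_4^{G,\rm ch}-T_4^{F,\rm ch}\big)(x_1,x_2,x_3,x)\,d\rho^{\otimes3}=-3\eta^2\langle\psi,F_x\rangle,\qquad\psi=\mathbb 1_{\Omega_0}\cdot\big((t-\bar t)\chi^2\big)'.$$

The function $\psi$ is nonzero and $F$ is complete, so the right side is not zero $\rho$-almost everywhere. Thus $D=T_4^{G,\rm ch}-T_4^{F,\rm ch}$ has $\|D\|>0$.

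The score distributions depend continuously on $x$ in total variation, so $D$ is continuous on $\mathcal X^4$. Consequently $d_4^{\rm ch}(p,q)\to2\|D\|$ along any sequence of catalogs with $\varepsilon_n\to0$, and we may take $\gamma_0=\|D\|$. Finally, $d_4^{\rm ch}\le\sqrt6\,d_4$ by Cauchy-Schwarz, since each choice probability is a sum of six ranking probabilities. □

**Remark 2.** When $\mu$ and $H$ are Gaussian, $p$ is a correlated probit model. Triples identify it within that family (Cherapanamjeri et al., 2026). Theorem 2 shows that its four-item predictions then rest on the parametric assumption, however well the triples are fitted. Theorem 1 shows that, in a large catalog, a fit at scale four removes this dependence.

## 6. Statistical Consequences

We use the observation scheme of Sibony et al. (2015). The data are $N$ independent pairs $(\mathbf A_i,\Pi^{(i)})$, where $\mathbf A_i$ is a uniform four-item subset and $\Pi^{(i)}\sim M_{\mathbf A_i}p$. Write $\sigma_{|A}$ for the ranking induced by $\sigma$ on $A$, and set

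$$s_q(\sigma)=\binom n4^{-1}\sum_{|A|=4}M_Aq(\sigma_{|A}),\qquad\hat s(\sigma)=\frac1N\sum_{i=1}^N\mathbb 1\{\Pi^{(i)}=\sigma_{|\mathbf A_i}\}.$$

For $\alpha\in(0,1)$, let $r_N=\sqrt{\log(2\,n!/\alpha)/(2N)}$. Define $\mathcal C_N$ as the set of probability distributions $q$ on $\mathfrak S_n$ with $\max_\sigma|s_q(\sigma)-\hat s(\sigma)|\le r_N$. This set uses no item features and no model family.

**Corollary 1.** *For every ranking model $p$, the set $\mathcal C_N$ contains $p$ with probability at least $1-\alpha$. If $p$ comes from a random coefficient model, then on the same event, for all $5\le m\le n$,*

$$\sup_{q\in\mathcal C_N}d_m(p,q)\le\Psi_m\big(2\sqrt{r_N}+\varepsilon_n\big).$$

*For fixed $m$ and $\alpha$, the bound tends to zero when $\varepsilon_n\to0$ and $N/(n\log n)\to\infty$.*

*Proof.* The bound at scale four is the standard one for the convex hull of a finite class (cf. Juditsky & Nemirovski, 2000). Since $\mathbb E\hat s=s_p$, Hoeffding's inequality and a union bound over $\mathfrak S_n$ give the coverage. If $p,q\in\mathcal C_N$, then

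$$d_4(p,q)^2=\sum_\sigma\big(q(\sigma)-p(\sigma)\big)\big(s_q(\sigma)-s_p(\sigma)\big)\le2\cdot2r_N.$$

Theorem 1 concludes the proof. □

So a confidence set that is valid without any structural assumption shrinks at scales that the design never visits. If the design charges only pairs and triples, this is impossible for any $N$. The two models of Theorem 2 then generate identically distributed data, so under one of them any estimator has $d_4^{\rm ch}$-error at least $\gamma_0/2$ with probability at least $1/2$.

## 7. Conclusion

The scales of the MRA are linearly independent, but nonnegativity ties them together in large catalogs. For every flat population, and hence for generic populations and the random coefficient models, scale four determines all higher scales. For the random coefficient models, scale three never does.

The guarantees concern subsets of a fixed size, on average over those subsets. Their modulus is explicit in terms of $\kappa$, but we have proved a polynomial rate only for the Plackett-Luce model. Rates for the other models, and the cost of computing an element of $\mathcal C_N$, are not addressed here.
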